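# Tangent Bandits beyond Common Shifts: The Minimax Regret Is $d\log^{5/2}T$

Claude

*Autonomous unpublished manuscript*

## Abstract

Tangent Stein updates give $O(\log T\log\log T)$ regret in single-index bandits with an unknown monotone link, provided the candidates are Gaussian and share one predictable shift. Their score can point the wrong way once each action has its own shift. We show that polylogarithmic regret survives. We allow action-specific shifts with any joint law of bounded second moments, and the link may change in every round. A one-sided kernel applied to near ties recovers a tangent moment from greedy play, with bias exponentially small in the kernel order. Combined with an update that needs no step size or information lower bound as input, it gives regret $O(d\log^{5/2}T)$. We prove a matching lower bound for every fixed number of actions and all $T\ge d^3$. In the original common-shift model the same update attains the optimal order $d\log T$. If the common shift may react to the current residuals, the minimax regret becomes $d^{2/3}T^{1/3}$, up to a factor $\log^{2/3}T$.

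## 1 Introduction

Greedy linear bandits can learn from small Gaussian perturbations of their candidates, even when an adversary positions each candidate beforehand (Kannan et al., 2018). In a single-index bandit the reward passes through an unknown monotone link, and least squares no longer applies. Stein estimators avoid the link, but they rely on the law of the candidates (Kang et al., 2026).

Anonymous (2026) weakened this requirement to standard Gaussian candidates sharing one unknown predictable shift. Their tangent epoch algorithm has regret $O(\log T\log\log T)$ when it is tuned with certified lower bounds on the average link derivative. Their stress tests show that the score fails under action-specific shifts, non-Gaussian residuals, and shifts chosen from the current residuals. These tests do not determine whether another score could succeed.

We study candidates of the form

$$X_{t,a}=S_t+U_{t,a}+Z_{t,a},\qquad Z_{t,a}\overset{\rm ind}{\sim}\mathcal N(0,I_d).\tag{1}$$

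The common shift $S_t$ may be arbitrarily large. The action-specific shifts $U_{t,a}$ need only bounded second moments, so the candidates can be non-Gaussian, dependent, and differently distributed. Their law is unknown and may change with the history.

Our signal comes from ties. When two actions tie under the current direction, their reward difference times their feature difference has a nonnegative inner product with the true direction, whatever the monotone link. A greedy learner sees only the winner's reward, and exact ties never occur. However, the Gaussian term in (1) makes the density of each *losing* action analytic. Polynomial extrapolation can therefore move that action to the tie. Bias $1/T$ costs a variance factor $\log^{3/2}T$, and we show that no policy avoids this factor.

We make three contributions.

1. We construct a greedy tangent score for model (1) that uses no knowledge of the shifts or their law (Theorem 1).
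2. We convert any valid tangent score into a regret bound without knowing its signal strength. This gives $d\log^{5/2}T$ for action-specific shifts and removes the factor $\log\log T$ for common shifts (Theorem 2).
3. We show that both orders are optimal, and that shifts reacting to the residuals force polynomial regret (Theorem 3).

## 2 Related work

**Unknown-link bandits.** The closest work is Anonymous (2026). We use their tangent identity for common shifts, their uniform initialization score, and their route from squared angles to high-probability regret. Kang et al. (2026) obtain $\widetilde O(\sqrt T)$ regret for monotone links and a known, fixed candidate density. Dey et al. (2026) treat nonmonotone links. Liu et al. (2026) estimate the score of an unknown product law and obtain $\widetilde O(T^{2/3})$ for a correctly specified parametric score family. Arya & Ong (2026) prove $O(d\log T)$ expected regret in a related two-arm model with i.i.d. Gaussian contexts, under a stability condition that also constrains their step size.

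**Smoothed contexts and reward nuisances.** Model (1) is a version of the smoothed adversary of Kannan et al. (2018). Kim & Oh (2024) give polylogarithmic regret for greedy play under many context laws. Both assume linear rewards. Greenewald et al. (2017) and Krishnamurthy et al. (2018) remove additive confounders by randomizing the action. Our score for reactive shifts applies their idea to near ties only.

**Estimation at decision boundaries.** Comparing outcomes across a threshold is the regression discontinuity principle (Hahn et al., 2001), where one-sided polynomial kernels are standard. Narita et al. (2022) use this principle to evaluate policies from deterministic logs. Eckles et al. (2020) exploit known noise in the running variable to balance latent confounders, which is also the role of $Z_{t,a}$ here. Both papers concern offline estimation.

**Online updates and lower bounds.** Our update is a variant of the second-order perceptron (Cesa-Bianchi et al., 2005), which Sakaue (2026) applied to contextual recommendation. We replace its outer products by predictable tangent projectors, which accommodates finite-variance noise. Logarithmic bandit lower bounds through the van Trees inequality appear in Goldenshluger & Zeevi (2013). Bounding information by regret follows Broder & Rusmevichientong (2012).

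*Table 1: Regret for fixed $K$ and fixed scale and information constants. The lower bounds assume $T\ge d^3$.*

| Shifts | Anonymous (2026) | Upper bound here | Lower bound here |
|---|---|---|---|
| Common ($\mathcal C$) | $d\log T\log(d\log T)$ | $d\log T$ | $d\log T$ |
| Action-specific ($\mathcal P$) | Not covered | $d\log^{5/2}T$ | $d\log^{5/2}T$ |
| Reactive ($\mathcal R$) | Not covered | $(d\log T)^{2/3}T^{1/3}$ | $d^{2/3}T^{1/3}$ |

## 3 Problem setup

Fix $d,K\ge2$, a horizon $T\ge3$, and an unknown unit vector $\theta\in\mathbb R^d$. Let $\mathbb E_{t-1}$ denote expectation given everything generated before round $t$. In round $t$ the environment draws a link $f_t$ and the variables in (1). Given the past, the $Z_{t,a}$ are independent standard Gaussian vectors, independent of $U_{t,1:K}$, and

$$\mathbb E_{t-1}[U_{t,a}U_{t,a}^\top]\preceq\kappa^2I_d .$$

The learner sees only $X_{t,1:K}$, chooses $A_t$, and receives $Y_t=f_t(\theta^\top X_{t,A_t})+\eta_t$. Given all preceding variables, $\eta_t$ has mean zero and variance at most $\sigma_\eta^2$. Each $f_t$ is continuously differentiable, nondecreasing, $L_f$-Lipschitz, and bounded in absolute value by $B_f$. The pseudo-regret is

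$$R_T=\sum_{t=1}^Tr_t,\qquad r_t=\max_af_t(\theta^\top X_{t,a})-f_t(\theta^\top X_{t,A_t}).$$

For some $m_0>0$ and $r_0\in(0,1]$, both unknown to the learner, we assume

$$f_t'(\theta^\top S_t+z)\ge m_0\qquad\text{for }|z|\le r_0.\tag{2}$$

This holds on the positive-information subclass of Anonymous (2026, Lemma 3), for example for a logistic link with $\theta^\top S_t$ bounded.

We consider three nested classes of environments, $\mathcal C\subset\mathcal P\subset\mathcal R$.

- **Reactive shifts, $\mathcal R$.** There is no further restriction, so $(f_t,S_t)$ may depend on the current residuals.
- **Predictable action-specific shifts, $\mathcal P$.** Given the past, $Z_{t,1:K}$ is independent of $(f_t,S_t,U_{t,1:K})$.
- **Predictable common shifts, $\mathcal C$.** In addition, $\kappa=0$. With a fixed link this is the model of Anonymous (2026).

Write $\Lambda=B_f^2+\sigma_\eta^2$, $\chi=2+4\kappa^2$, $\sigma_K^2=1-1/K$, and $H_{t,a}=X_{t,a}-K^{-1}\sum_bX_{t,b}$. Let $m_K$ be the expected maximum of $K$ independent standard normals. For a unit vector $u$, put $P_u=I_d-uu^\top$, $c=u^\top\theta$, and $s=\|P_u\theta\|$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $(K,B_f,L_f,\sigma_\eta,\kappa,m_0,r_0)$.

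## 4 A tangent moment from near ties

A *score rule* takes a unit vector $u$ determined by the past, selects $A_t$, and computes a vector $W_t\perp u$. We call it *$(v,\mu,\beta)$-valid* if

$$\mathbb E_{t-1}[W_tW_t^\top]\preceq vP_u,\qquad \theta^\top\mathbb E_{t-1}W_t\ge\mu s^2-\beta s.\tag{3}$$

Let $\mathsf P_j(x)=\sum_{i=0}^j\binom ji\binom{j+i}i(-x)^i$ be the shifted Legendre polynomials. For an integer $n\ge1$, set $h_n=\sqrt n/12$ and

$$q_n(x)=\frac1{n^2}\sum_{j=0}^{n-1}(2j+1)\mathsf P_j(x),\qquad k_n(r)=\frac{n^2}{h_n}\,q_n\!\Big(\frac r{h_n}\Big)\mathbf 1\{0\le r\le h_n\}.\tag{4}$$

**Theorem 1 (Near-tie tangent moment).** *In class $\mathcal P$, choose $A_t=\arg\max_au^\top X_{t,a}$ and set*

$$W_t=Y_t\sum_{b\ne A_t}k_n\big(u^\top(X_{t,A_t}-X_{t,b})\big)\,P_u(X_{t,A_t}-X_{t,b}).\tag{5}$$

*For every $n\ge1$ this rule is valid with*

$$v=4K^3\Lambda\chi\,n^{3/2},\qquad\mu\gtrsim1,\qquad\beta=K^2B_f\sqrt\chi\;2^{-n}.$$

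**Why the unknown shifts cancel.** The winner's reward does not depend on the coordinate of a loser along $u$. Integrating that coordinate against $k_n$ evaluates its Gaussian density at the tie, up to an error $2^{-n}$, wherever the density is centered. The resulting tie density is symmetric in the two actions. The terms "$a$ beats $b$" and "$b$ beats $a$" therefore combine into a reward difference times a feature difference. Appendix A.1 contains the proof.

The other two classes have simpler scores. Part (a) below is due to Anonymous (2026).

**Lemma 1 (Common and reactive shifts).**

*(a) In class $\mathcal C$, greedy selection and $W_t=Y_tP_uH_{t,A_t}/\sigma_K^2$ give $\mathbb E_{t-1}W_t=\mu_t(u)P_u\theta$, where $\mu_t(u)=\mathbb E_{t-1}f_t'(\theta^\top X_{t,A_t})\gtrsim1$. The rule is $(2\Lambda,\mu,0)$-valid whenever $\mu_t(u)\ge\mu$.*

*(b) In class $\mathcal R$, fix $h\in(0,1]$. If the two largest values of $u^\top X_{t,a}$ differ by at most $h$, play one of these two actions uniformly, call the other $A_t'$, and set $W_t=h^{-1}Y_tP_u(X_{t,A_t}-X_{t,A_t'})$. Otherwise play greedily and set $W_t=0$. This rule is valid with $v=K^2\Lambda\chi/h$, $\mu\gtrsim1$, and $\beta\lesssim h$. Its conditional mean regret exceeds that of greedy play by $\lesssim h^2+s^2$.*

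## 5 Tangent perceptron algorithm and regret

Condition (3) does not distinguish $\theta$ from $-\theta$. A short uniform phase therefore supplies a reference vector, which is used only to orient later directions. The phase ends by an observable test. For $\delta\in(0,1)$, define

$$v_0=\Lambda\chi d,\qquad \ell_0=\log\frac{2\log_2T}\delta,\qquad\epsilon_N=3\sqrt{\frac{v_0\ell_0}N},\qquad d_T=d\log(1+T).$$

Let $\Psi(x)=x$ when the algorithm is run for class $\mathcal C$, and $\Psi(x)=x^2/(L_f\chi)$ otherwise. Write $\|w\|_M^2=w^\top Mw$.

> **Algorithm 1: Tangent perceptron**
>
> **Require:** $T$, $\delta$, a clipping parameter $\alpha\ge1$, and a score rule with variance bound $v$. Set $\tau=\sqrt{v/\alpha}$.
>
> 1. Play uniformly in blocks of lengths $N=2,4,8,\dots$. In each block, project the vectors $Y_tH_{t,A_t}/\sigma_K^2$ onto the ball of radius $\sqrt{v_0N/\ell_0}$, and let $\widehat b$ be their average.
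> 2. Stop after the first block with $\Psi((\|\widehat b\|-\epsilon_N)_+)\ge2\epsilon_N$. Let $n_0$ be the number of rounds used, with $n_0=T$ if no block passes. Set $u_0=\widehat b/\|\widehat b\|$, $\Sigma_{n_0}=I_d$, and $G_{n_0}=0$.
> 3. For $t=n_0+1,\dots,T$:
>    - Let $u_t$ be a unit vector parallel to $\Sigma_{t-1}^{-1}G_{t-1}$ with $u_t^\top u_0\ge0$. Take $u_t=u_0$ if $G_{t-1}=0$.
>    - Apply the score rule at $u_t$ to obtain $A_t$ and $W_t$.
>    - Set $\Sigma_t=\Sigma_{t-1}+P_{u_t}$ and $G_t=G_{t-1}+\widetilde W_t$, where $\widetilde W_t=W_t\min\{1,\tau/\|W_t\|_{\Sigma_t^{-1}}\}$.

The algorithm uses only upper bounds on scales. In class $\mathcal C$ the only model constant it needs is $\Lambda$.

**Lemma 2 (Observable initialization).** *Let $\mu_0>0$ be a deterministic lower bound on $\theta^\top\mathbb E_{t-1}[Y_tH_{t,A_t}]/\sigma_K^2$ during uniform play. Under (2) one may take $\mu_0\gtrsim1$. With probability at least $1-\delta$,*

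$$n_0\le n_0^*:=\frac{144\,v_0\ell_0}{\Psi(\mu_0/2)^2},\qquad\text{and, if }n_0<T,\qquad u_0^\top\theta\ge\gamma:=\frac{\Psi(\mu_0)}{3\mu_0}.$$

**Lemma 3 (Cumulative squared angle).** *Suppose (3) holds at $u=u_t$ in every round $t>n_0$, and put $s_t=\|P_{u_t}\theta\|$. For every $\ell>0$, with probability at least $1-2e^{-\ell}$,*

$$\sum_{t>n_0}s_t^2\le J(\ell):=2+\frac{10\beta^2T+36v(\alpha d_T+\ell^2/\alpha)}{\mu^2}.\tag{6}$$

**Lemma 4 (Quadratic regret).** *In class $\mathcal R$, greedy play at $u$ satisfies $\mathbb E_{t-1}r_t\le C_{\rm gap}(1-c)$ with $C_{\rm gap}=\max\{4B_f,2K^2L_f\chi\}$. In class $\mathcal C$ one may take $C_{\rm gap}=L_fm_K$.*

**Theorem 2 (Regret bounds).** *For the bounds in expectation, run Algorithm 1 with $\delta=1/T$ and $\alpha=1$. For the high-probability bounds, put $\ell=\log(1/\delta)$ and use $\alpha=\max\{1,\ell/\sqrt{d_T}\}$.*

*(a) In class $\mathcal P$, use (5) with $n=\lceil\log_2T\rceil$. Then*

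$$\mathbb ER_T\lesssim d\log^{5/2}T.$$

*With probability at least $1-4\delta$, $R_T\lesssim(d_T+\ell\sqrt{d_T})\log^{3/2}T+d\ell$.*

*(b) In class $\mathcal C$, use Lemma 1(a). Then $\mathbb ER_T\lesssim d\log T$. Moreover, suppose in place of (2) that $\mathbb E_{t-1}f_t'(\theta^\top X_{t,A_t})$ is at least $\mu_{\rm init}>0$ in uniform rounds and at least $\mu_{\rm low}>0$ in later rounds. For an absolute constant $C_0$, with probability at least $1-4\delta$,*

$$R_T\le C_0\left[\frac{B_f\Lambda d\,\ell_0}{\mu_{\rm init}^2}+L_fm_K\left(1+\frac{\Lambda(d_T+\ell\sqrt{d_T})}{\mu_{\rm low}^2}\right)+B_f\ell\right].\tag{7}$$

*(c) In class $\mathcal R$, use Lemma 1(b) with $h=\min\{1,(d_T/T)^{1/3}\}$. Then $\mathbb ER_T\lesssim(d\log T)^{2/3}T^{1/3}$.*

The leading term of (7) is smaller than that of Anonymous (2026, Corollary 2) by a factor of order $\log(d\log T)$, and neither $\mu_{\rm init}$ nor $\mu_{\rm low}$ is an input. The hypotheses differ in one respect. We require information in each round, as their sufficient condition provides, whereas their theorem requires it on average over each of their epochs.

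## 6 Obstructions for all policies

**Theorem 3 (Lower bounds).** *Let $B_f=L_f=\sigma_\eta=r_0=1$ and $m_0=1/20$, with $\kappa=1$ outside class $\mathcal C$. For all $K,d\ge2$, all $T\ge d^3$, and every possibly randomized policy,*

$$\sup_{\mathcal C}\mathbb ER_T\gtrsim d\log T,\qquad\sup_{\mathcal P}\mathbb ER_T\gtrsim d\log^{5/2}T,\qquad\sup_{\mathcal R}\mathbb ER_T\gtrsim d^{2/3}T^{1/3}.$$

*The rewards can be taken Bernoulli. The first and third bounds hold with the known logistic link and $U_{t,a}=0$.*

**Hidden shifts mask the direction away from ties.** In the hard family for $\mathcal P$, the observed candidates are i.i.d. $\mathcal N(0,2I_d)$. The link is a small perturbation of the logistic function that depends on the hidden $U_{t,1:K}$. After averaging over these shifts, the perturbation nearly cancels the effect of rotating $\theta$ on the winner's reward. The remaining Fisher information is of order $\log^{-3/2}T$ per coordinate. We build the perturbation from the same polynomial $q_n$ that defines the score.

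**Reactive shifts erase the winner's signal.** In the hard family for $\mathcal R$, the common shift subtracts the tangent coordinates of the likely winner. Information then comes mainly from other actions, and playing them incurs regret. Appendix B proves all three bounds.

## 7 Limitations and conclusion

Polylogarithmic regret with an unknown monotone link does not require a common shift or a known candidate law. Under (2), it suffices that each candidate receives an independent Gaussian perturbation after the shifts and the link are chosen. The minimax order is then $d\log^{5/2}T$.

The matching lower bound uses links that vary between rounds. For a single fixed link with action-specific shifts, our results place the minimax regret between $d\log T$ and $d\log^{5/2}T$. The constants derived from (2) can be exponential in $K$ and $\kappa^2$, and we claim optimality only in $d$ and $T$. Residual laws with no Gaussian component are not covered, and a factor $\log^{2/3}T$ remains open for reactive shifts. Algorithm 1 solves linear systems of size $d$ in each round, so it is slower than the tangent epoch algorithm. We report no experiments.

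## A Proofs of the upper bounds

**One-round notation.** When a single round is considered, we condition on the past and drop $t$. Put $V_a=U_a+Z_a$, $D_{ab}=V_a-V_b=X_a-X_b$, and $g(z)=f(\theta^\top S+z)$. Then $\mathbb ED_{ab}D_{ab}^\top\preceq\chi I_d$. Write $\theta=cu+s\xi$ with a unit vector $\xi\perp u$, and set

$$x_a=u^\top V_a,\qquad y_a=P_uV_a,\qquad z_a=\xi^\top V_a,$$

so that $\theta^\top V_a=cx_a+sz_a$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Two facts hold throughout $\mathcal R$.

**(F1)** Given $U_{1:K}$, the array $x_{1:K}$ is independent of $y_{1:K}$. Each $x_a-x_b$ with $a\ne b$ is normal with variance 2, so its density is at most $1/3$.

**(F2)** The joint density of $(x_{1:K},z_{1:K})$ is $p=\mathbb E\prod_a\phi(x_a-u^\top U_a)\phi(z_a-\xi^\top U_a)$. By Jensen's inequality, $p\ge(2\pi)^{-K}e^{-2K(4+\kappa^2)}$ on $[-2,2]^{2K}$.

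**Concentration.** Suppose a martingale starts at zero, its increments have norm at most $a$, and their conditional second moments sum to at most $V$. In the scalar case it exceeds

$$\sqrt{2V\ell}+\tfrac23a\ell\tag{8}$$

with probability at most $e^{-\ell}$ (Freedman, 1975). In Euclidean space its norm exceeds (8) with probability at most $2e^{-\ell}$ (Pinelis, 1994, Theorem 3.4). For adapted variables $\omega_t\in[0,a]$, with probability at least $1-e^{-\ell}$,

$$\textstyle\sum_t\omega_t\le2\sum_t\mathbb E_{t-1}\omega_t+a\ell.\tag{9}$$

Indeed, $e^x\le1+2x$ on $[0,1]$ makes $\exp(\sum(\omega_t-2\mathbb E_{t-1}\omega_t)/a)$ a supermartingale. To control clipping we use

$$1-\min\{1,\tau/x\}\le x/(4\tau)\qquad(x,\tau>0).\tag{10}$$

### A.1 Kernel extrapolation and Theorem 1

We have $\mathsf P_j(0)=1$ and $\int_0^1\mathsf P_i\mathsf P_j=\mathbf 1\{i=j\}/(2j+1)$. Hence

$$q_n(0)=1,\qquad\int_0^1q_n^2=n^{-2},\qquad\int k_n^2=12n^{3/2},\qquad\int|k_n|\le n,\tag{11}$$

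and $\int k_nP=P(0)$ for every polynomial $P$ of degree less than $n$.

Fourier inversion bounds $\|\phi^{(n)}\|_\infty$ by the $n$th absolute moment of a standard normal, which is at most $\sqrt{(2n-1)!!}\le n^{n/2}$. On $[0,h_n]$, the function $r\mapsto\phi(w-r)$ therefore differs from its Taylor polynomial of degree $n-1$ at zero by at most $h_n^nn^{n/2}/n!\le(e/12)^n\le4^{-n}$. Thus

$$\sup_{w\in\mathbb R}\left|\int k_n(r)\phi(w-r)\,dr-\phi(w)\right|\le n4^{-n}\le2^{-n}.\tag{12}$$

*Second moment.* For any vector $w$, Cauchy–Schwarz gives

$$(w^\top W)^2\le KY^2\sum_{a\ne b}k_n(x_a-x_b)^2\,\big(w^\top(y_a-y_b)\big)^2.$$

Given all other variables of the round, $Y$ has second moment at most $\Lambda$. Now (F1) and (11) give $\mathbb E(w^\top W)^2\le4K^3\Lambda\chi n^{3/2}\,w^\top P_uw$.

*Mean.* The noise contributes zero. Since $k_n$ vanishes on negative arguments,

$$\theta^\top\mathbb EW=\sum_{a\ne b}\mathbb E\Big[g(cx_a+sz_a)\,s(z_a-z_b)\,\mathbf 1\{x_j<x_a\ \forall j\ne a,b\}\,k_n(x_a-x_b)\Big].$$

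Condition on $(g,U_{1:K})$. In class $\mathcal P$ the $x_j$ remain independent $\mathcal N(u^\top U_j,1)$ variables, independent of $z_{1:K}$. Only the last factor involves $x_b$. By (12), integrating over $x_b$ replaces it by $\phi(x_a-u^\top U_b)$, with error at most $2^{-n}$. Since $\mathbb E|z_a-z_b|\le\sqrt\chi$, the total error is at most $\beta s$.

Integrating over the remaining $x_j$ introduces the tie density

$$\pi_{ab}(x)=\phi(x-u^\top U_a)\,\phi(x-u^\top U_b)\prod_{j\ne a,b}\Phi(x-u^\top U_j),$$

which is symmetric in $a$ and $b$. Pairing $(a,b)$ with $(b,a)$, the main term equals

$$\sum_{a<b}\mathbb E\int\pi_{ab}(x)\,\big[g(cx+sz_a)-g(cx+sz_b)\big]\,s(z_a-z_b)\,dx.\tag{13}$$

Every integrand is nonnegative, because $g$ is nondecreasing. Keep the pair $(1,2)$ and the region $|x|,|z_1|,|z_2|\le r_0/2$, where (2) applies. Then (13) is at least $m_0s^2$ times the integral of

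$$(z_1-z_2)^2\,p(x,x,x_3,\dots,x_K,z_{1:K})$$

over this region, with $x_j\in[-2,-1]$ and $|z_j|\le2$ for $j\ge3$. By (F2) the integral is $\gtrsim1$. ∎

### A.2 The other scores: Lemma 1

(a) Conditionally on $(f,S)$, the set mean, the array $u^\top H_{1:K}$, and the array $P_uH_{1:K}$ are independent. The action depends only on the second of these. Given the first two, $P_uH_A\sim\mathcal N(0,\sigma_K^2P_u)$. Gaussian integration by parts gives the stated mean, and the second moment is at most $\Lambda\sigma_K^{-2}P_u\preceq2\Lambda P_u$. On the event $\max_a|\theta^\top Z_a|\le r_0$ the derivative is at least $m_0$, so $\mu_t(u)\ge m_0(2\Phi(r_0)-1)^K$.

(b) Let $a,b$ be the two leading actions and let $E=\{0\le x_a-x_b\le h\}$. Summing over ordered pairs and using (F1) gives

$$\mathbb P(E)\lesssim h,\qquad\mathbb E[\mathbf 1_E|z_a-z_b|]\lesssim h,\qquad\mathbb E[\mathbf 1_E(y_a-y_b)(y_a-y_b)^\top]\preceq K^2\chi hP_u.\tag{14}$$

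The last bound gives $v$. Let $\Delta_{ab}\in[0,L_f]$ be the difference quotient of $g$ between $\theta^\top V_a$ and $\theta^\top V_b$. Averaging first over the learner's coin and the noise,

$$\theta^\top\mathbb EW=\frac1{2h}\mathbb E\Big[\mathbf 1_E\,\Delta_{ab}\big\{s^2(z_a-z_b)^2+cs(x_a-x_b)(z_a-z_b)\big\}\Big].$$

By (14), the second term is $\lesssim hs$ in absolute value. For the first, restrict to the region where $|x_1|,|x_2|,|z_1|,|z_2|\le r_0/2$, $0\le x_1-x_2\le h$, and $x_j\in[-2,-1]$ for $j\ge3$. There $(a,b)=(1,2)$ and $\Delta_{ab}\ge m_0$, so (F2) shows that the first term is $\gtrsim s^2$. The additional regret is at most $L_f\mathbb E[\mathbf 1_E(h+s|z_a-z_b|)]\lesssim h^2+s^2$. ∎

### A.3 Initialization: Lemma 2

Let $W^0=YH_A/\sigma_K^2$ with $A$ uniform. We use the identities

$$\sum_ag(\theta^\top V_a)H_a=\frac1K\sum_{a<b}\Delta_{ab}D_{ab}D_{ab}^\top\theta,\qquad\sum_a\|H_a\|^2=\frac1K\sum_{a<b}\|D_{ab}\|^2.$$

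They give $\mathbb E\|W^0\|^2\le v_0$ and

$$\mathbb EW^0=M\theta,\qquad M=\frac1{K(K-1)}\sum_{a<b}\mathbb E[\Delta_{ab}D_{ab}D_{ab}^\top],\qquad0\preceq M\preceq L_f\chi I_d.$$

Condition (2) and (F2), applied with $u=\theta$, give $\theta^\top M\theta\gtrsim1$. In class $\mathcal C$, Gaussian integration by parts gives $\mathbb EW^0=\mathbb E[f'(\theta^\top X_A)]\,\theta$.

Let $\bar b$ be the average of these conditional means over a block. The average matrix satisfies $\bar M^2\preceq L_f\chi\bar M$. Hence, for either choice of $\Psi$,

$$\|\bar b\|\ge\theta^\top\bar b\ge\max\{\mu_0,\Psi(\|\bar b\|)\}.\tag{15}$$

By (10) and the vector form of (8), with probability at least $1-2e^{-\ell_0}$,

$$\|\widehat b-\bar b\|\le\big(\tfrac14+\sqrt2+\tfrac43\big)\sqrt{v_0\ell_0/N}\le\epsilon_N.$$

There are at most $\log_2T$ complete blocks, so this holds for all of them with probability at least $1-\delta$. We work on that event.

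If the test passes, (15) gives $\theta^\top\bar b\ge2\epsilon_N$. Therefore $\theta^\top\widehat b\ge\theta^\top\bar b/2$ and $\|\widehat b\|\le3\|\bar b\|/2$. Since $\Psi(x)/x$ is nondecreasing, $u_0^\top\theta\ge\Psi(\|\bar b\|)/(3\|\bar b\|)\ge\gamma$.

The same monotonicity and (15) give $\Psi(\mu_0/2)\le\mu_0/2$. If $N\ge n_0^*/4$, then $2\epsilon_N\le\Psi(\mu_0/2)\le\mu_0/2$. Hence $\|\widehat b\|-\epsilon_N\ge\mu_0/2$, and the test passes. As $\mu_0^2\le v_0$, we have $n_0^*\ge4$, so the first such block ends by round $n_0^*$. ∎

### A.4 The potential argument: Lemma 3

Condition on the initialization and renumber the remaining rounds from 1. Put

$$J_t=\sum_{j\le t}s_j^2,\qquad\lambda_t=\operatorname{tr}(\Sigma_t^{-1}P_{u_t}),\qquad Q_t=\|G_t\|^2_{\Sigma_t^{-1}}.$$

The quantities $\Sigma_t$, $J_t$, and $\lambda_t$ are predictable, and $\theta^\top\Sigma_t\theta=1+J_t$. From $1-x\le-\log x$ we get $\lambda_t\le\log\det\Sigma_t-\log\det\Sigma_{t-1}$. Thus $\sum_t\lambda_t\le d_T$.

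Let $w=\Sigma_{t-1}^{-1}G_{t-1}$. Since $P_{u_t}w=0$, we also have $\Sigma_t^{-1}G_{t-1}=w$. Since $\widetilde W_t\perp w$, expanding $Q_t$ gives the identity

$$Q_t=Q_{t-1}+\|\widetilde W_t\|^2_{\Sigma_t^{-1}}.$$

These increments lie in $[0,\tau^2]$ and have conditional means at most $v\lambda_t$. By (9), with probability at least $1-e^{-\ell}$,

$$\max_tQ_t\le2vd_T+\tau^2\ell.\tag{16}$$

By (10), Cauchy–Schwarz, and (3),

$$\theta^\top\mathbb E_{t-1}\widetilde W_t\ge\mu s_t^2-\beta s_t-\frac{vs_t\sqrt{\lambda_t}}{4\tau}.\tag{17}$$

Write $J=J(\ell)\ge2$. Let $\nu$ be the first round with $J_\nu\ge J$, or the last round if there is none. Then $1+J_\nu\le2J$. For $t\le\nu$ we have $|\theta^\top\widetilde W_t|\le\tau\|\theta\|_{\Sigma_t}\le\tau\sqrt{2J}$. The conditional second moments of these variables sum to at most $2vJ$. By (8), with probability at least $1-e^{-\ell}$,

$$\sum_{t\le\nu}\theta^\top\mathbb E_{t-1}\widetilde W_t\le\theta^\top G_\nu+\sqrt{2J}\Big(\sqrt{2v\ell}+\tfrac43\tau\ell\Big).\tag{18}$$

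Suppose that (16) and (18) hold and that $J_\nu\ge J$. Sum (17) up to $\nu$, apply Cauchy–Schwarz to its last two terms, and use $\theta^\top G_\nu\le\sqrt{2JQ_\nu}$. This gives

$$\mu J\le\sqrt{2J}\left[\beta\sqrt T+\frac{v\sqrt{d_T}}{4\tau}+\sqrt{2v\ell}+\frac43\tau\ell+\sqrt{2vd_T+\tau^2\ell}\right].$$

Square, substitute $\tau^2=v/\alpha$, and use $\alpha\ge1$ and $2\ell\le\alpha d_T+\ell^2/\alpha$:

$$\mu^2J\le10\beta^2T+10v\left[\frac{33}{16}\alpha d_T+3\ell+\frac{16\ell^2}{9\alpha}\right]\le10\beta^2T+36v\Big(\alpha d_T+\frac{\ell^2}\alpha\Big).$$

This contradicts the definition of $J$. Hence $J_t<J$ in every round. ∎

### A.5 Quadratic regret and Theorem 2

*Proof of Lemma 4.* If $c<1/2$, then $r_t\le2B_f\le4B_f(1-c)$. Otherwise write $u=c\theta+s\xi'$ with a unit vector $\xi'\perp\theta$. The difference $D$ between the best and greedy actions satisfies $\theta^\top D\ge0\ge u^\top D$, so $\theta^\top D\le2s|\xi'^\top D|$. Therefore

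$$r_t\le L_f\sum_{a\ne b}\theta^\top D_{ab}\,\mathbf 1\{0\le\theta^\top D_{ab}\le2s|\xi'^\top D_{ab}|\}.$$

Given $U_{1:K}$ and $\xi'^\top D_{ab}$, the density of $\theta^\top D_{ab}$ is at most $1/3$. Thus $\mathbb Er_t\le K^2L_f\chi s^2\le2K^2L_f\chi(1-c)$.

In class $\mathcal C$, as in Anonymous (2026, Lemma 2), $\mathbb E\max_a\theta^\top Z_a=m_K$ and $\mathbb E\,\theta^\top Z_A=cm_K$. The Lipschitz bound gives the claim. ∎

*Proof of Theorem 2.* Work on the event of Lemma 2 and put $c_t=u_t^\top\theta$. If $c_t\ge0$, then $1-c_t\le s_t^2$. If $c_t<0$, the orientation $u_0^\top u_t\ge0$ gives

$$\gamma\le u_0^\top\theta=c_t\,u_0^\top u_t+u_0^\top P_{u_t}\theta\le s_t.$$

In both cases $1-c_t\le2s_t^2/\gamma^2$. For the two greedy rules, Lemmas 2–4 and (9) therefore give, with probability at least $1-4\delta$,

$$R_T\le2B_fn_0^*+\frac{4C_{\rm gap}}{\gamma^2}J(\ell)+2B_f\ell.\tag{19}$$

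The stated choice of $\alpha$ gives $\alpha d_T+\ell^2/\alpha\le d_T+2\ell\sqrt{d_T}$. In (a) we have $v\lesssim\log^{3/2}T$, $\beta^2T\lesssim1$, $\gamma\gtrsim1$, and $n_0^*\lesssim d\ell_0$. In (b) we have $v=2\Lambda$, $\mu=\mu_{\rm low}$, $\beta=0$, $\mu_0=\mu_{\rm init}$, $\gamma=1/3$, and $C_{\rm gap}=L_fm_K$. Substitution in (19) proves both high-probability bounds.

For the expectations, take $\delta=1/T$ and $\alpha=1$. Failure of Lemma 2 contributes at most $2B_f$, and $n_0^*\lesssim d_T$. Integrating (6) over $\ell$ gives

$$\mathbb E\sum_{t>n_0}s_t^2\le2+\frac{10\beta^2T+36v(d_T+4)}{\mu^2}.$$

With Lemma 4 this proves (a) and (b). In (c), adding the cost of randomization gives $\mathbb ER_T\lesssim d_T/h+Th^2$, which is the claim when $d_T\le T$. When $d_T>T$, use $R_T\le2B_fT$. ∎

## B Proof of the lower bounds

Constants in this appendix depend only on $K$. Let $\psi(z)=(1+e^{-z})^{-1}$, so that $\psi'=\psi(1-\psi)$ and $|\psi''|\le\psi'$. For a radius $\rho\le1/2$, put $a_\rho=\rho/\sqrt{d-1}$. Draw the coordinates of $\vartheta\in\mathbb R^{d-1}$ independently from the density $a_\rho^{-1}\cos^2(\pi x/(2a_\rho))$ on $[-a_\rho,a_\rho]$. Then $\|\vartheta\|\le\rho$. Set

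$$\theta=(c_\vartheta,\vartheta),\qquad c_\vartheta=\sqrt{1-\|\vartheta\|^2}.$$

All expectations include this prior. Write $V_a=(x_a,y_a)\in\mathbb R\times\mathbb R^{d-1}$, $a^0=\arg\max_ax_a$, and $\Omega=\sum_a\|y_a\|^2$.

Each of our three families has the following properties.

- Given $\vartheta$, the environment's draws are i.i.d. across rounds, and rewards are Bernoulli.
- The $V_a$ are i.i.d. $\mathcal N(0,I_d)$ or i.i.d. $\mathcal N(0,2I_d)$. The array $X_{1:K}$ is a function of $V_{1:K}$ that does not involve $\vartheta$.
- We have $|\theta^\top S|\le1$, $0<f_t<1$, and $\psi'/2\le f_t'\le3\psi'/2$.

The last property gives (2), since $\psi'(2)/2>1/20$. Because $\psi'(z+w)\ge\psi'(z)/e$ for $|w|\le1$, it also gives $r_t\ge\tilde r_\vartheta(A_t)/6$, where

$$\tilde r_\vartheta(a)=\max_b\psi(\theta^\top V_b)-\psi(\theta^\top V_a).$$

It therefore suffices to bound $\bar R=\sum_t\bar r_t$ from below, where $\bar r_t=\mathbb E\tilde r_\vartheta(A_t)$. Define

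$$F_t=\mathbb P_\vartheta(Y_t=1\mid X_{t,1:K},A_t),\qquad I_t=\mathbb E\frac{\|\nabla_\vartheta F_t\|^2}{F_t(1-F_t)}.$$

### B.1 Regret and information

**Lemma 5.** *For every policy and every round $t$,*

$$\bar r_t\gtrsim\frac{d^2}{d^2/\rho^2+\sum_{j<t}I_j},\tag{20}$$

$$\mathbb E[\Omega\,\mathbf 1\{A_t\ne a^0\}]\lesssim d\big(\sqrt{\bar r_t}+\rho\big).\tag{21}$$

*Proof.* Let $\mathcal H$ consist of the learner's random seed and its observations before round $t$. Let $\vartheta'$ be a conditionally independent copy of $\vartheta$ given $\mathcal H$, with corresponding direction $\theta'$. The current array $V_{1:K}$ is independent of $(\mathcal H,\vartheta,\vartheta')$, and $A_t$ is a function of $(\mathcal H,V_{1:K})$. Hence

$$2\bar r_t\ge\mathbb E\min_a[\tilde r_\vartheta(a)+\tilde r_{\vartheta'}(a)].$$

Write $\theta=w+\omega w'$ and $\theta'=w-\omega w'$, where $w'\perp w$ is a unit vector and $\omega=\|\theta-\theta'\|/2\le1/2$. The variables $w^\top V_a$ and $w'^\top V_a$ are independent normals with variances in $[3/4,2]$. Consider the event on which

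$$|w^\top V_1|\le1,\qquad|w^\top(V_1-V_2)|\le\omega/2,\qquad w'^\top V_1\in[1,2],\qquad w'^\top V_2\in[-1,0],$$

and $w^\top V_j\le-5$ and $|w'^\top V_j|\le1$ for $j\ge3$. Its probability is $\gtrsim\omega$. On it, action 1 leads by at least $\omega/2$ under $\theta$, action 2 leads by at least $\omega/2$ under $\theta'$, and their indices lie in $[-2,2]$. The minimum above is then $\gtrsim\omega$. It follows that

$$\bar r_t\gtrsim\mathbb E\|\vartheta-\vartheta'\|^2=2\,\mathbb E\|\vartheta-\mathbb E[\vartheta\mid\mathcal H]\|^2.$$

The van Trees inequality (Gill & Levit, 1995) bounds the last expectation below by $(d-1)^2/(I_{\rm prior}+I_{\rm data})$. Here $I_{\rm prior}=\pi^2(d-1)^2/\rho^2$ is the trace of the prior's Fisher information, and $I_{\rm data}$ is the prior mean of the trace of the Fisher information of $\mathcal H$. Only the Bernoulli factors of the likelihood depend on $\vartheta$. They are smooth and their scores are martingale differences, so $I_{\rm data}=\sum_{j<t}I_j$. This proves (20).

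For (21), condition on $\vartheta$ and let $\Gamma$ be the gap between the two largest values of $\psi(c_\vartheta x_a)$. These values are independent and have uniformly bounded densities, so $\mathbb P(\Gamma\le x)\lesssim x$. Also, $\Gamma$ is independent of $y_{1:K}$. Put $\Xi=\sum_a|\vartheta^\top y_a|$. If $A_t\ne a^0$, then $\tilde r_\vartheta(A_t)\ge\Gamma-\Xi$. Thus, for every $\lambda>0$,

$$\Omega\,\mathbf 1\{A_t\ne a^0\}\le\lambda\tilde r_\vartheta(A_t)+\Omega\,\mathbf 1\{\Gamma\le\Xi+\Omega/\lambda\}.$$

The expectation of the right side is $\lesssim\lambda\bar r_t+\mathbb E[\Omega\Xi]+\mathbb E\Omega^2/\lambda\lesssim\lambda\bar r_t+d\rho+d^2/\lambda$. Optimizing over $\lambda$ proves (21). ∎

### B.2 Common shifts

Take $f_t=\psi$, $S=U_a=0$, and $\rho=1/2$. Then $I_t\le\mathbb E\|y_{A_t}-x_{A_t}\vartheta/c_\vartheta\|^2\lesssim d$. By (20), $\bar r_t\gtrsim d/(d+t)$. Summing and using $T\ge d^3$ gives $\bar R\gtrsim d\log T$.

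### B.3 Action-specific shifts

**A function that is small on one side of zero.** Let $n=\lceil(\log T)/100\rceil$ and define

$$\Pi(r)=q_n\Big(\sin\frac r{6\sqrt n}\Big).$$

Then $\Pi(0)=1$. The absolute values of the coefficients of $\mathsf P_j$ sum to at most $\sum_i\binom ji2^{j+i}=6^j$. Hence

$$\Pi(r)=\sum_{|j|<n}b_je^{\mathrm ijr/(6\sqrt n)}\qquad\text{with}\qquad\sum_j|b_j|\le6^n.$$

Let $\widetilde\Pi$ be the real trigonometric polynomial obtained by multiplying each $b_j$ by $e^{j^2/(36n)}$. For $N_0\sim\mathcal N(0,2)$,

$$\mathbb E\,\widetilde\Pi(r+N_0)=\Pi(r),\qquad|\Pi|,\,|\Pi'|,\,|\widetilde\Pi|,\,|\widetilde\Pi'|\le6^ne^{n/36}\max\{1,\sqrt n/6\}\le7^n.\tag{22}$$

Now let $N_1\sim\mathcal N(0,4)$. On $|N_1|\le6\sqrt n$, substitute $x=\sin(r/(6\sqrt n))$ and use (11). On the complement, use (22) and the Gaussian tail bound. Since $49<e^{9/2}$, this gives

$$\mathbb E\,\Pi(|N_1|)^2\le\frac{6\sqrt n}{\cos1}\,n^{-2}+2\cdot49^ne^{-9n/2}\lesssim n^{-3/2}.\tag{23}$$

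**The environment.** Take $S=0$ and independent $U_a\sim\mathcal N(0,I_d)$. Write $2U_a=(\tilde x_a,\tilde y_a)$. Set $\varepsilon=14^{-n}/(4K)$ and $\rho=\varepsilon^2$, and use the link

$$f(z)=\psi(z)-\psi'(z)\sum_{b=1}^K\varepsilon\sin\Big(\frac{\vartheta^\top\tilde y_b}\varepsilon\Big)\,\widetilde\Pi(z-\tilde x_b).\tag{24}$$

By (22), the sum and its derivative in $z$ are at most $2^{-n}/4$ in absolute value. Therefore

$$\tfrac12\psi'\le f'\le\tfrac32\psi',\qquad f\ge\tfrac34\psi,\qquad1-f\ge\tfrac34(1-\psi).$$

The link does not depend on $Z_{1:K}$, so the environment belongs to $\mathcal P$.

**The observed likelihood.** We have $2U_b=V_b+(U_b-Z_b)$, where $U_b-Z_b\sim\mathcal N(0,2I_d)$ is independent of the observed $V_b$. Averaging (24) over these differences and using (22) gives, with $z=\theta^\top V_A$,

$$F=\psi(z)-\psi'(z)\sum_b\zeta_b\,\Pi(z-x_b),\qquad\zeta_b=\varepsilon e^{-\|\vartheta\|^2/\varepsilon^2}\sin\Big(\frac{\vartheta^\top y_b}\varepsilon\Big).$$

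Moreover $F(1-F)\ge\psi'(z)/2$, so $I_t\le\mathbb E\|\nabla F/\psi'(z)\|^2$. Differentiating in $\vartheta$ yields

$$\frac{\nabla F}{\psi'(z)}=(1+\iota)\nabla z-\sum_b\Pi(z-x_b)\nabla\zeta_b\qquad\text{for some }|\iota|\le2^{-n}.$$

The terms on the right satisfy

$$\begin{aligned}
\|\nabla z-y_A\|&\le2\rho|x_A|,\\
|\Pi(z-x_b)-\Pi(x_A-x_b)|&\le7^n\big(\rho|x_A|+|\vartheta^\top y_A|\big),\\
\|\nabla\zeta_b-y_b\|&\le2\varepsilon+\|y_b\|\big(\varepsilon^2+|\vartheta^\top y_b|/\varepsilon\big).
\end{aligned}$$

Bound each quantity indexed by $A$ by its sum over all actions. The $L^4$ norms of $x_a$, $\vartheta^\top y_a$, and $\|y_a\|$ are $\lesssim1$, $\lesssim\rho$, and $\lesssim\sqrt d$, respectively. Since $\Pi(0)=1$, the term $y_A$ cancels, and

$$\frac{\nabla F}{\psi'(z)}=-\sum_{b\ne A}\Pi(x_A-x_b)\,y_b+\mathcal E,\qquad\mathbb E\|\mathcal E\|^2\lesssim d\,(2^{-n}+7^n\varepsilon)^2\lesssim d\,4^{-n}.\tag{25}$$

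On the event $A=a^0$, every argument $x_A-x_b$ is nonnegative. The squared norm of the sum in (25) is then at most $K\sum_{a\ne b}\Pi(|x_a-x_b|)^2\|y_b\|^2$. By (23) and the independence of $x_{1:K}$ and $y_{1:K}$, this has mean $\lesssim dn^{-3/2}$. On the event $A\ne a^0$, the squared norm is at most $K49^n\Omega$. Using (21) and $49^n\rho\le4^{-n}$, we obtain

$$I_t\lesssim d\big(n^{-3/2}+49^n\sqrt{\bar r_t}\big).$$

**Summation.** By (20) and $\sum_j\sqrt{\bar r_j}\le\sqrt{T\bar R}$,

$$\bar r_t\gtrsim\frac d{d\,14^{4n}+tn^{-3/2}+49^n\sqrt{T\bar R}}.$$

We may assume $\bar R\le d\log^{5/2}T$. Since $d\le T^{1/3}$, this gives $\bar R\lesssim T^{0.4}$. Our choice of $n$ gives $14^{4n}\lesssim T^{0.11}$ and $49^n\lesssim T^{0.04}$. The first and third terms of the denominator are therefore $\lesssim T^{0.74}$, which is $\lesssim tn^{-3/2}$ for $t\ge T^{0.8}$. Hence

$$\bar R\gtrsim dn^{3/2}\sum_{T^{0.8}\le t\le T}\frac1t\gtrsim d\log^{5/2}T.$$

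### B.4 Reactive shifts

Take $f_t=\psi$, $U_a=0$, $\rho=\frac12(d/T)^{1/3}$, and

$$S=-(0,y_{a^0})\,\mathbf 1\{\|y_{a^0}\|\le1/\rho\}.$$

Then $|\theta^\top S|\le1$ and $F=\psi(\theta^\top X_A)$, with

$$\nabla_\vartheta(\theta^\top X_A)=y_A-y_{a^0}\mathbf 1\{\|y_{a^0}\|\le1/\rho\}-x_A\vartheta/c_\vartheta.$$

It follows that

$$I_t\lesssim\rho^2+\mathbb E[\Omega\,\mathbf 1\{\Omega>\rho^{-2}\}]+\mathbb E[\Omega\,\mathbf 1\{A_t\ne a^0\}].$$

The middle term is at most $\rho^4\mathbb E\Omega^3\lesssim\rho^4d^3\le d\rho$, because $T\ge d^3$. With (21) this gives $I_t\lesssim d(\rho+\sqrt{\bar r_t})$. Summing (20) over $t$,

$$\bar R\gtrsim\frac{dT}{d/\rho^2+T\rho+\sqrt{T\bar R}}.$$

If $\bar R\le d^{2/3}T^{1/3}$, the denominator is $\lesssim d^{1/3}T^{2/3}$. In either case $\bar R\gtrsim d^{2/3}T^{1/3}$. This completes the proof of Theorem 3. ∎
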